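# Reduction Tests for the Prize-Collecting Steiner Problem under Strong Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiply each of the $n$ edge costs of a rooted Prize-Collecting Steiner instance by $\exp(\sigma\xi)$, with independent Laplace variables $\xi$. We give reduction tests that, with high probability, solve the resulting instance exactly in $n^{O(\log n)}$ real-arithmetic operations in two settings. In the first, the instance is arbitrary, each vertex is made mandatory with probability $q$, and $\sigma\ge((\log n)/q)^{C}$ for an absolute constant $C$. In the second, the mandatory vertices are chosen by an adversary, each component of the other vertices touches at most $k$ edges, and $\sigma\ge Ck^7$. An extra factor $n^{\gamma}$ in $\sigma$, for any fixed $\gamma>0$, makes the time polynomial. Noise growing polynomially in $1/q$ and in $k$ is necessary, unless NP has randomized quasi-polynomial algorithms.

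**keywords** Steiner Problem, Preprocessing, Smoothed Analysis, Exact Algorithms

## 1 Introduction

An instance of the rooted *Prize-Collecting Steiner Problem* (PCSP) has a connected graph $G=(V,E)$ with $n$ edges, positive costs $c(e)$, non-negative profits $p(i)$, and a non-empty set $F$ of *fixed* vertices. The task is to find a tree containing $F$ whose cost minus collected profit is minimum. Vertices outside $F$ are *optional*. With zero profits this is the Steiner Problem in Graphs (SPG).

Exact solvers for both problems rely heavily on reduction tests. The bottleneck tests of Duin and Volgenant [6] were strengthened by probing in [16], carried over to the PCSP by Uchoa [15], and extended by Rehfeldt and Koch [12]. In [15], some large instances with many terminals are solved by the tests alone, while instances with few terminals reduce much less. This raises the question of when tests are guaranteed to finish the job, and how many terminals they need.

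Known theory does not answer it. The best worst-case bound we know, due to Hajiaghayi and Mittal [9], is slightly subexponential in $|V|$. Smoothed analysis [14] with small noise does not make strongly NP-hard problems easy [3], and hardness often survives random deletions [13]. Under large noise, correlation decay gives approximation schemes for objectives that are sums of local terms [8], but connectivity is not local. Cavity methods have been applied to random Steiner trees without a proof of exactness [2]. When all costs are of different orders of magnitude, as in the model of Newman and Stein [11], a pruned minimum spanning tree is optimal. With the noise considered here, that separation requires $\sigma$ above $n^2$.

This article shows that far less noise suffices, on every graph and even with a vanishing fraction of terminals. Call a real random variable *$\sigma$-smooth* if it has a density $f$ with $f(x)\le\exp(|x-y|/\sigma)f(y)$ for all $x,y$. Costs are *$\sigma$-perturbed* if the variables $\ln c(e)$ are independent and $\sigma$-smooth. The main example is $c(e)=c_0(e)\exp(\sigma\xi_e)$, with arbitrary $c_0(e)$ and standard Laplace $\xi_e$. There are three results.

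- If each component of $G-F$ touches at most $k$ edges, then $\sigma\ge Ck^7$ lets the tests solve the instance with high probability in time $n^{O(\log n)}$ (Theorem 1). For bounded $k$ this is constant noise.
- If each vertex is added to $F$ with probability $q$, the same holds for $\sigma\ge((\log n)/q)^C$, with no condition on the graph (Theorem 2). The optional vertices may form one giant component.
- If $\sigma$ is below a small power of $k$ and of $1/q$, the problem remains NP-hard under randomized reductions (Theorem 3).

Under the respective hypotheses, an extra factor $n^\gamma$ in $\sigma$ gives polynomial time. Almost surely the tests make no wrong decision; they can only fail to finish. Time counts operations on real numbers, including rounding, logarithms, exponentials and random draws.

Test 2 below is the contraction and deletion step of Eppstein [7]. The recursion in Test 3 is in the spirit of the cavity recursions of [8, 17].

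## 2 Reduction tests by bottleneck distances

In this section and the next, assume that the optimal tree $R$ is unique. This will hold almost surely for every cost vector examined.

A *cell* is either an edge with both ends in $F$, or the set of all edges touching one component of $G-F$. The cells partition $E$. Let $k\ge2$ bound their sizes. A cell $Q$ is *settled* when $R\cap Q$ has been determined.

Extend $R$ to a spanning tree $R^+$ by adding a minimum spanning tree of the contracted graph $G/R$.

**Lemma 1** *If two vertices are joined in $G$ by a path whose edges cost at most $y$, then all edges on the path between them in $R^+$ cost at most $ky$.*

**Proof:** It suffices to take an edge $e\notin R^+$ and show $c(f)\le kc(e)$ for each $f$ on its fundamental cycle. If the cycle has no edge of $R$, it is also a fundamental cycle in $G/R$, so $c(f)\le c(e)$.

Otherwise the cycle consists of a path in $R$ and a path $P\ni e$ whose inner vertices lie outside $R$. Those vertices are optional, so $P$ lies in one cell. Its edges cost at most $c(e)$, by minimality in $G/R$. For $f\in R$ on the cycle, $R-f+P$ is a tree containing all vertices of $R$. Hence $c(f)\le c(P)\le kc(e)$. ∎

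The *bottleneck distance* between two vertices is the minimum, over the paths joining them, of the largest edge cost. Let $b(g)$ be this distance between the ends of $g$ in $G-g$, possibly infinite. Call $g$ *sure* if $c(g)<b(g)/k$, and *critical* if $b(g)/k\le c(g)\le kb(g)$. By Lemma 1, $R^+$ contains every sure edge, and all its other edges are critical. Let $S_Q$ be the set of sure edges of $Q$.

For $Y\subseteq Q$, let $\pi(Y)$ be the partition of $F$ into the classes connected by $Y$. A *pattern* is a forest in $Q$ each of whose components contains a fixed vertex. Its *net cost* is its cost minus the profits of the optional vertices it touches. For a forest $Y\subseteq Q$, let $\mathrm{prune}(Y)$ be a pattern $Z\subseteq Y$ of least net cost with $\pi(Z)=\pi(Y)$. It is found in linear time, by keeping the paths between fixed vertices and pruning the hanging subtrees from the leaves up.

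Choose one pattern in each cell, so that their partitions together connect $F$. Their union is then connected and contains $F$. It follows that:

(∗) *Among all such choices, the patterns $R\cap Q$ are the unique choice of least total net cost.*

Paths of $R^+$ between fixed vertices lie in $R$. Together with (∗), this gives

$$R\cap Q\subseteq Y\subseteq R^+\cap Q\quad\Longrightarrow\quad \pi(Y)=\pi(R\cap Q)\ \text{ and }\ R\cap Q=\mathrm{prune}(Y).\tag{1}$$

The *boundary values* of $Q$ are the finite bottleneck distances in $G-Q$ between distinct fixed vertices touched by $Q$. They do not depend on the costs in $Q$. There are at most $k$ of them, since an ultrametric on $s$ points takes at most $s-1$ non-zero values.

**Lemma 2** *Let $Y\subseteq Q$. The bottleneck distance in $G-Y$ between two distinct vertices touched by $Q$ is infinite, a boundary value, or the cost of an edge of $Q\setminus Y$.*

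**Proof:** In an optimal path, each maximal subpath outside $Q$ joins two fixed vertices touched by $Q$. Replace each such subpath by an optimal path in $G-Q$. The largest cost on the resulting walk equals the distance and has the stated form. ∎

Two positive numbers are *close* if their ratio lies in $[k^{-2},k^2]$. An edge of $Q$ is *crowded* if its cost is close to a boundary value or to the cost of another edge of $Q$. Let $D_Q$ be the set of crowded edges. By Lemma 2 it contains all critical edges of $Q$. So (1) gives

$$R\cap Q=\mathrm{prune}\big(S_Q\cup(R\cap D_Q)\big).\tag{2}$$

The cell is *simple* if it has an edge $e$ such that no cost in $Q-e$ is close to a boundary value or to another cost in $Q-e$. Otherwise it is *complex*.

**Test 1 Simple cell (SC)** - *Let $Q$ be simple.*

1. *If $Q$ has no critical edge, settle it as $\mathrm{prune}(S_Q)$.*
2. *If it has two critical edges $e,f$, settle it as the cheaper of $\mathrm{prune}(S_Q+e)$ and $\mathrm{prune}(S_Q+f)$.*
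3. *If it has one critical edge $g$, let $Z^0=\mathrm{prune}(S_Q)$. Settle $Q$ as $Z^0$ if $S_Q+g$ has a cycle. Otherwise let $Z^1=\mathrm{prune}(S_Q+g)$. Settle $Q$ as $Z^1$ if its net cost is at most that of $Z^0$, and failing that as $Z^0$ if $\pi(Z^0)=\pi(Z^1)$. In the remaining case, call $Q$ a switch.*

**Lemma 3** *Test SC covers all simple cells and is valid. For a switch, $R\cap Q\in\{Z^0,Z^1\}$, and $\pi(Z^1)$ arises from $\pi(Z^0)$ by merging two classes.*

**Proof:** Cases 1 and 3 follow from (1) and (∗).

Let $e$ be as in the definition of a simple cell, and let $f\ne e$ be critical. Lemma 2 forces $b(f)=c(e)$. Two such edges $f$ would have close costs, so only $e$ and $f$ can be critical.

Consider bottleneck distances in $G-\{e,f\}$ between distinct vertices touched by $Q$. By Lemma 2, each is either *short*, below $c(f)/k^2$, or *long*, above $k^2c(f)$. Write $f=(u,v)$. As $b(f)\ge c(f)/k$, the distance from $u$ to $v$ is long. Hence the path realizing $b(f)$ uses $e$. We may write $e=(u',v')$, where $u'$ equals $u$ or is at short distance from it, and likewise for $v'$ and $v$.

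By Lemma 1, the paths of $R^+$ from $u$ to $u'$ and from $v$ to $v'$ use only costs below $c(f)/k$. So they avoid $e$ and $f$, and these two edges are not both in $R^+$. The path of $R^+$ from $u$ to $v$ uses only costs at most $kc(f)$, so it contains one of them. Exchanging $e$ and $f$ therefore gives another spanning tree. Both patterns in case 2 thus connect $F$ together with the optimal patterns of the other cells. One of them is $R\cap Q$ by (1), and it is the cheaper one by (∗). ∎

Call an unsettled complex cell *open*. Build a multigraph on $F$ as follows. For each settled cell, identify vertices according to $\pi(R\cap Q)$. For each switch, identify them according to $\pi(Z^0)$, and add an edge between the two classes merged by $Z^1$. The weight of this edge is the positive difference of the two net costs.

Obtain $H^-$ by also identifying according to $\pi(S_Q)$ for each open cell. Obtain $H^+$ by using $\pi(S_Q\cup D_Q)$ instead. Let $K^-$ and $K^+$ be their Kruskal forests, with the same tie-breaking.

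**Test 2 Sandwich (SW)** - *Settle the switches in $K^+$ as $Z^1$, and those outside $K^-$ as $Z^0$.*

**Lemma 4** *Test SW is valid and leaves at most $\sum_{Q\ \mathrm{open}}(1+|D_Q|)$ cells unsettled.*

**Proof:** Let $H$ be the multigraph obtained by using $\pi(R\cap Q)$ for the open cells. By (1), this partition lies between the two used above. By (∗), the switches with $R\cap Q=Z^1$ form the Kruskal tree $K$ of $H$.

Kruskal's algorithm selects an edge exactly when earlier edges do not join its ends. Hence $K^+\subseteq K\subseteq K^-$. Finally, $H^+$ arises from $H^-$ by at most $\sum_{Q\ \mathrm{open}}|D_Q|$ identifications. Each lowers the size of a maximal forest by at most one. ∎

## 3 Reduction tests by probing

By (2), a complex cell $Q$ is settled once we know $R\cap D$, where $D=D_Q$. We learn this set by examining other values of the costs in $D$, at most of which the cell is simple.

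Fix parameters $W\ge1$ and $N$, and offsets $t_g\in[0,W)$. Let $m=|D|$. For $g\in D$, let $[\ln l_g,\ln u_g)$ be the interval of the grid $t_g+W\mathbb Z$ that contains $\ln c(g)$. These intervals define a *box* of cost vectors. Costs outside $D$ stay unchanged.

A *side* of the box lets one coordinate vary and keeps each other coordinate at $l_g$ or $u_g$. On every side, put $N+1$ *probes*, equally spaced in logarithmic scale and including both ends.

For $z\subseteq D$, let $h(z)$ be the least net cost of a feasible tree that meets $D$ exactly in $z$, not counting the costs of $z$. The optimum for costs $x$ on $D$ is

$$\Phi(x)=\min_z\,[h(z)+x(z)].$$

Put $v(z)=h(z)+c(z)$. Let $x^z$ be the corner with costs $l_g$ on $z$ and $u_g$ elsewhere. Call $z$ *viable* if the optimal tree at $x^z$ meets $D$ in $z$. The set $R\cap D$ is viable, because moving from $c$ to $x^z$ favors $z$ over every other set.

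On a side in direction $g$, there is a *threshold* $\theta\in[l_g,u_g]$ such that $\Phi$ has slope 1 below it and slope 0 above it. So $\Phi$ increases by $\theta-l_g$ along the side.

For viable $z\ne z'$, walk from $x^z$ to $x^{z'}$ along sides. First lower the edges of $z'\setminus z$, then raise those of $z\setminus z'$, in a fixed order. Let $\theta(g)$ be the threshold of the side on which $g$ moves. Viability gives $v(z)=\Phi(x^z)+\sum_{g\in z}(c(g)-l_g)$, and the same for $z'$. Therefore

$$v(z')-v(z)=\big[c(z'\setminus z)+\theta(z\setminus z')\big]-\big[c(z\setminus z')+\theta(z'\setminus z)\big].\tag{3}$$

Now run a valid reduction procedure at every probe. On a side in direction $g$, let $\theta^-$ be the largest probe at which $Q$ is settled with $g$ used, or $l_g$ if there is none. Let $\theta^+$ be the smallest probe at which $Q$ is settled with $g$ unused, or $u_g$ if there is none. Then $\theta^-\le\theta\le\theta^+$.

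**Test 3 Box (BX)** - *Suppose that $Q$ is settled at all corners, so that the viable sets are known. If a viable $z$ satisfies*

$$c(z'\setminus z)+\theta^-(z\setminus z')>c(z\setminus z')+\theta^+(z'\setminus z)$$

*for every other viable $z'$, then $R\cap D=z$.*

The test is valid by (3). Let $U$ be the number of probes at which $Q$ is unsettled, and put $\eta=(U+1)W/N$.

**Lemma 5** *Suppose that $Q$ is settled at all corners and BX fails. Then there are sets $z,z'\subseteq D$ and an edge $e$ in exactly one of them such that*

$$|v(z')-v(z)|\le(\exp(2\eta)-1)\,m^2c(e).$$

**Proof:** Take $z=R\cap D$ and a viable $z'$ for which the inequality of the test fails. Let $e$ be the most expensive edge in their symmetric difference.

The cell is unsettled at every probe strictly between $\theta^-$ and $\theta^+$. So $\theta^+\le\exp(\eta)\theta^-$ on each side. Let $P_1$ and $P_2$ be the two brackets in (3). Failure gives $\exp(-\eta)P_1\le\exp(\eta)P_2$, and hence

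$$0\le v(z')-v(z)\le(\exp(2\eta)-1)P_2.$$

It remains to bound $P_2$. Let $g\in z'\setminus z$, and let $x$ lie on the side where $g$ is lowered. The edges of $z$ cost no more under $x$ than under $c$, and those outside $z\cup z'$ cost no less. For every $z''\ni g$, the optimality of $z$ at $c$ then gives

$$[h(z'')+x(z'')]-[h(z)+x(z)]\ge x(g)-c(z'\setminus z).$$

So $\theta(g)\le c(z'\setminus z)$. Summing over $g$, we get $P_2\le c(z\setminus z')+m\,c(z'\setminus z)\le m^2c(e)$. ∎

The tests are combined recursively. Set $N=n^3$ and $m_0=\lceil3\log_2n\rceil$. For each depth and each edge, draw one independent uniform offset at the start. All calls of the same depth share these offsets.

**Procedure Reduce($d$).** If $d=0$, settle nothing. Otherwise:

1. Apply SC to the simple cells.
2. Apply BX to each complex cell with $|D_Q|\le m_0$, running Reduce($d-1$) at the probes.
3. Apply SW.

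Each call makes $n^{O(1)}$ recursive calls and does $n^{O(1)}$ other work. The total time is $n^{O(d)}$.

Every log-cost examined is either an original one or an offset plus a multiple of $W/N$. There are countably many such vectors, and each has a density. So almost surely all of them have a unique optimum.

## 4 Solving instances with small cells

**Theorem 1** *There is an absolute constant $C$ with the following property. Consider any instance with at most $n$ edges whose cells have at most $k$ edges, where $k\ge2$. Let $2\le w\le n$ and $W=Ck^7w$, and let the costs be $\sigma$-perturbed with $\sigma\ge W$. Then Reduce($\lceil3\ln n/\ln w\rceil$) settles all cells with probability at least $1-3/n^2$. It runs in time $n^{O(\log n/\log w)}$.*

The proof shows that each further level of probing divides the expected number of unsettled cells by $w$, up to a negligible term.

Let $\varphi_d(Q)$ be the probability that Reduce($d$) leaves $Q$ unsettled. Put

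$$L=2\ln k,\qquad\rho=8kL/W\le1,\qquad j(m)=\max\{1,\lceil(m-2)/2\rceil\}.$$

For $D\subseteq Q$, let $\mathcal E_D$ be the event that $Q$ is complex and $D_Q=D$. This event requires $|D|\ge2$. Below, $C_1,C_2,\dots$ are absolute constants, each at least 1.

**Lemma 6** *Let $m=|D|$ and $j=j(m)$. Then $\Pr[\mathcal E_D]\le C_1^mkL\rho^j$. If $m\le m_0$, then also*

$$\Pr[\mathcal E_D\text{ holds and BX fails on }Q\text{ at depth }d+1]\le C_1^mkL\rho^j\,(\varphi_d(Q)+1/N).$$

**Proof:** Condition on the costs outside $D$ and on the offsets of depths at most $d$. This fixes $h$ and the boundary values. We work with the log-costs on $D$, whose density we call $f$. The offsets of depth $d+1$ tile this space with boxes of side $W$. Fix one box $B$.

*Step 1. For each $e\in D$, the projection of $\mathcal E_D\cap B$ on the coordinates $D-e$ has volume at most $2^m\rho^jW^{m-1}$.*

Take a point of $\mathcal E_D$. Join two edges of $D-e$ if their log-costs differ by at most $2L$. Call an edge *pinned* if its cost is close to a boundary value.

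Every edge of $D-e$ is pinned or has a cost close to that of another edge of $D$. Those close to $e$ are joined to each other. So at most one edge is both isolated and not pinned. Since $Q$ is complex, at least one edge is pinned or not isolated.

Form a set $A$ from the isolated pinned edges and, in each non-trivial component, the larger color class of a spanning tree. Then $|A|\ge j$. The log-cost of each edge of $A$ is within $2L$ of the logarithm of a boundary value, or of a log-cost in $(D-e)\setminus A$.

There are at most $2^m$ choices of $A$. Given the coordinates outside $A$, each coordinate in $A$ is confined to a set of length at most $2k\cdot4L=\rho W$. This proves Step 1.

The edge $e$ is crowded too. Given the other coordinates, its log-cost is confined to length $4kL$. Therefore

$$\mathrm{vol}(\mathcal E_D\cap B)\le2^m\rho^jW^{m-1}\cdot4kL.\tag{4}$$

*Step 2. The volume of failure.*

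The probes and their outcomes depend on $B$, but not on the position of $c$ inside $B$. So $\eta=\eta_B$ is constant on $B$. So is the number $\kappa_B$ of corners at which $Q$ is unsettled. We claim that the part of $\mathcal E_D\cap B$ on which BX fails has volume at most

$$C_2^mkL\rho^jW^{m-1}(\kappa_B+\eta_B).\tag{5}$$

If $\kappa_B\ge1$ or $\eta_B>1/(8m^2)$, this follows from (4).

Otherwise, Lemma 5 gives a triple $(z,z',e)$ with $|v(z')-v(z)|\le\tau c(e)$, where $\tau=4m^2\eta_B\le1/2$. For a fixed triple and fixed coordinates in $D-e$, this reads $|c(e)-y|\le\tau c(e)$ for a constant $y$. It confines $\ln c(e)$ to length at most $\ln\frac{1+\tau}{1-\tau}\le3\tau$. There are at most $4^mm$ triples, so Step 1 gives (5).

*Step 3. Averaging over the offsets.*

Let $\psi(x)$ indicate that Reduce($d$) leaves $Q$ unsettled at $x$, and put $\varphi=\int f\psi$. Let $f_B$ be the maximum of $f$ on $B$. Since $W\le\sigma$, the density varies by a factor at most $\exp(m)$ on $B$.

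Fix a relative probe position, and let $y_B$ be the probe in that position in box $B$. The points $y_B$ form a uniformly shifted copy of $W\mathbb Z^m$. Hence

$$\mathbb E\sum_Bf_B\,\psi(y_B)\le\exp(m)W^{-m}\varphi,\qquad\mathbb E\sum_Bf_B\le\exp(m)W^{-m}.$$

The second inequality and (4) prove the first claim of the lemma. A box has $2^m$ corners and at most $m2^mN$ probes, so

$$\mathbb E\sum_Bf_B(\kappa_B+\eta_B)\le C_3^mW^{1-m}(\varphi+1/N).$$

Combine this with (5). Removing the conditioning turns $\varphi$ into $\varphi_d(Q)$, which proves the second claim. ∎

**Proof of Theorem 1:** Put $a_m=(1+m)k^m\,C_1^mkL\rho^{j(m)}$. We have $m\le4j(m)$, $kL\ge1$ and $L^2\le4k$. So, if $C$ is large enough,

$$2^ma_m\le\big[(4C_1k)^4\cdot kL\cdot8kL/W\big]^{j(m)}\le1/w.$$

Let $X_d=\sum_Q\varphi_d(Q)$. A cell has at most $k^m$ subsets of size $m$. Lemmas 4 and 6 give

$$X_{d+1}\le\sum_{2\le m\le m_0}a_m\,(X_d+n/N)+n\sum_{m>m_0}a_m\le\frac{X_d}{2w}+\frac5{4n^2}.$$

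Since $X_0\le n$, induction gives $X_d\le nw^{-d}+2/n^2$. At the stated depth this is at most $3/n^2$. Markov's inequality finishes the proof. ∎

## 5 Solving instances with few terminals

We now drop the bound on the cells.

**Theorem 2** *There is an absolute constant $C$ with the following property. Take any instance with $n$ edges, $n$ sufficiently large. Add each vertex to $F$ with probability $q>0$, independently of everything else. Let $2\le w\le n$, and let the costs be $\sigma$-perturbed with $\sigma\ge w\,((\log n)/q)^C$. Then Test 4 below, followed by Reduce, finds the optimal tree with probability at least $1-1/n$, in time $n^{O(\log n/\log w)}$.*

Test 4 will produce small cells. It must not use the exact costs, since conditioning on its outcome would then destroy their smoothness. So it uses a blurred copy of them. Put

$$j=\lceil\log_2n\rceil,\qquad k_0=\lceil(4\ln n)/q\rceil,\qquad k=(j+1)k_0+j.$$

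Take $W$ from Theorem 1 for this $k$, and let $\Lambda=(12W+1)\ln n$. Draw independent standard Laplace variables $\zeta_g$, and give each edge the *value* $o(g)=\ln c(g)+2W\zeta_g$.

Define $b_o(g)$ like $b(g)$, with values in place of costs. Call $g$ *safe* if $o(g)<b_o(g)-\Lambda$, *useless* if $o(g)>b_o(g)+\Lambda$, and *doubtful* otherwise. The *core* consists of $F$ and all vertices on safe paths between fixed vertices.

**Test 4 Blurred bottleneck (BB)** - *If $|\zeta_g|\le3\ln n$ for all $g$, delete the useless edges and fix the core.*

To see that BB is valid, note that values and log-costs differ by at most $6W\ln n$. So safe edges have $c(g)<b(g)/n$, and useless edges have $c(g)>nb(g)$. Lemma 1, with $n$ as the bound on cell sizes, puts the former in $R^+$ and keeps the latter out. Safe paths between fixed vertices therefore lie in $R$.

The values are independent and $\sigma$-smooth, because convolution preserves smoothness. Let $M$ be their minimum spanning tree. It contains all safe edges and no useless edge. Call an edge $g\notin M$ *near* if $o(g)\le b_o(g)+2\sigma$. The next lemma takes the place of a bound on the degrees of $G$.

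**Lemma 7** *For every vertex $v$ and $t>0$, with probability at least $1-2\exp(-t)$ there are at most $150(\deg_M(v)+t)$ near edges at $v$.*

**Proof:** Let edge $g$ arrive at time $o(g)$. Its hazard rate $\lambda_g$ is its density divided by its survival function. Both change by a factor at most $\exp(2)$ over a time $2\sigma$. So $\lambda_g(x+2\sigma)\le\exp(4)\lambda_g(x)$.

Let $T_g\le o(g)$ be the stopping time at which the ends of $g$ become connected. The edge belongs to $M$ if it arrives at $T_g$. It is near if it arrives in $(T_g,T_g+2\sigma]$. Let $Y$ and $Y'$ count these two kinds of edges at $v$. Their compensators satisfy

$$A=\sum_{g\ni v}\int_{-\infty}^{T_g}\lambda_g,\qquad A'\le\sum_{g\ni v}\int_{T_g}^{T_g+2\sigma}\lambda_g\le\exp(4)A.$$

For a counting process $Y$ with continuous compensator $A$, the process $\exp(aY-(\exp(a)-1)A)$ is a supermartingale for every real $a$ [5]. Apply this to $Y$ with $a=-1$ and to $Y'$ with $a=1$. Outside probability $2\exp(-t)$, we get

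$$(1-\exp(-1))A\le Y+t,\qquad Y'\le(\exp(1)-1)A'+t.$$

Thus $Y'\le\exp(5)(Y+t)+t\le150(Y+t)$. ∎

**Lemma 8** *Suppose that $3\Lambda\le\sigma$. For every spanning tree $M_0$ and every set $A$ of $j$ edges,*

$$\Pr[M=M_0,\text{ all of }A\text{ doubtful}]\le(3\Lambda/\sigma)^{j/2}\,\Pr[M=M_0,\text{ all of }A\setminus M_0\text{ near}].$$

**Proof:** When $M=M_0$, the number $b_o$ of a tree edge is a minimum of values of non-tree edges. That of a non-tree edge is a maximum of values of tree edges.

Let $A_1$ be the larger of $A\cap M_0$ and $A\setminus M_0$. Fix all values outside $A_1$ so that the event on the left is possible. The numbers $b_o(g)$, $g\in A_1$, are now fixed. Moreover, $M=M_0$ exactly when each $g\in A_1$ lies on its proper side of $b_o(g)$.

The event on the left puts each $g\in A_1$ within $\Lambda$ of $b_o(g)$ on that side. By smoothness, for each $g$ this is at most $3\Lambda/\sigma$ times as likely as lying within $\sigma$ on that side.

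Suppose that all of $A_1$ lies within $\sigma$. If $A_1=A\setminus M_0$, the event on the right holds. Otherwise, compare with a placement of $A_1$ that makes all of $A$ doubtful. No tree value has dropped by more than $\sigma$. So each $g\in A\setminus M_0$ has $o(g)\le b_o(g)+\Lambda+\sigma$, and is near. ∎

**Lemma 9** *If $C$ in Theorem 2 is large enough, then with probability $1-O(n^{-3})$ deleting the useless edges and fixing the core leaves only cells with at most $k$ edges.*

**Proof:** A *branch* is a component of the safe forest after the core is removed. At most one safe edge joins a branch to the core. So a branch is either a whole component of the safe forest or one side of an edge in such a component. There are at most $4n$ such sets, and they are independent of $F$. A branch contains no fixed vertex. Outside probability $4n(1-q)^{k_0}\le4/n^3$, all branches therefore have at most $k_0$ vertices. Assume this.

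The optional vertices of a cell form a union of branches linked by doubtful edges. A cell with fewer than $j$ doubtful edges thus has at most $k$ edges.

Suppose that some cell has at least $j$ doubtful edges. Scan it from one of its optional vertices, as follows. At each step take the first unscanned edge of $M$ at a reached vertex, in a fixed order of $E$. If there is none, take an unscanned doubtful edge at a reached vertex. The ends of the scanned edge that lie outside the core become reached. Stop after $j$ doubtful edges, and let $A$ be their set.

The scan enters at most $j+1$ branches, so it has at most $k$ steps. Call a step *special* if its edge is doubtful or leads to the core. At most $2j+1$ steps are special. Given $M$, the scan is determined by:

- its starting vertex;
- the positions of the special steps and, for each, whether its edge is in $A$ and whether its other end becomes reached;
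- the edges outside $M$ that it takes.

Let $\mathcal A(M)$ be the family of $j$-sets produced by any such description with at most $k$ steps, at most $2j+1$ of them special. This family depends only on $M$. By Lemma 8, the probability that some member is entirely doubtful is at most $(3\Lambda/\sigma)^{j/2}\,\mathbb E\,Y$. Here $Y$ counts the members whose edges outside $M$ are all near.

Put $t=(j+2)\ln n$, and suppose that the conclusion of Lemma 7 holds at every vertex. An edge outside $M$ is taken only after all $M$-edges at reached vertices have been scanned. At that moment there are at most $2k$ reached vertices, with total $M$-degree at most $2k$. So at most $600kt$ near edges are available, and

$$Y\le(n+1)(4k+1)^{2j+1}(600kt)^j\le2n\,(C_4k^4t)^j.$$

In all cases $Y\le n^j$. The failure of Lemma 7 thus adds at most $2(n+1)\exp(-t)n^j\le1$ to $\mathbb E\,Y$.

If $\sigma\ge C_5\Lambda k^8t^2$, the probability is at most $3n\cdot16^{-j}\le3/n^3$. This condition holds for large $C$, because $k=O((\log^2n)/q)$, $t=O(\log^2n)$ and $\Lambda=O(wk^7\log n)$. ∎

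**Proof of Theorem 2:** Condition on $F$ and on the values $o$. They determine the reduced graph and its fixed vertices. The log-costs remain independent. The conditional density of $\ln c(g)$ at $x$ is proportional to its original density times $\exp(-|o(g)-x|/(2W))$. As $\sigma\ge2W$, it is $W$-smooth.

Whenever the cells have at most $k$ edges, Theorem 1 therefore applies to the reduced instance. The condition of Test BB fails with probability at most $1/n^2$. Together with Lemma 9, the total failure probability is $O(1/n^2)$. ∎

## 6 Hardness under weaker perturbations

The following theorem shows that $\sigma$ must grow polynomially in $k$ and in $1/q$. It uses the vertex cover reduction of Bern and Plassmann [4] and the iterated bridge of Moore and Shannon [10].

**Theorem 3** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Given $\sigma\ge1$ and a cubic graph $\Gamma$, one can build, in time polynomial in $\sigma$ and the size of $\Gamma$, an SPG instance whose cells have at most $(2\sigma)^C$ edges. Give it costs $\exp(\sigma\xi_e)$, with independent standard Laplace $\xi_e$, and add each vertex to $F$ independently with any probability $0\le q\le(2\sigma)^{-C}$. With probability at least $4/5$, its optimal tree yields a vertex cover of $\Gamma$ within a factor $1+\varepsilon$ of the minimum.*

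**Proof:** Let $\Gamma$ have $\nu$ vertices and minimum cover size $\tau\ge\nu/2$. Put $\delta=\varepsilon/320$.

Build a graph $I$ with a fixed root, an optional node for each vertex of $\Gamma$, and a fixed node for each edge of $\Gamma$. Join each optional node to the root and to the nodes of its three edges. Then $I$ has $4\nu$ edges. The optional nodes of a Steiner tree form a cover, and the tree has $3\nu/2$ edges plus one for each of them. The smallest tree has $\mathrm{OPT}=3\nu/2+\tau$ edges.

Suppose that each edge of the five-edge Wheatstone bridge is blocked independently with probability $r$. Its poles are then separated with probability $\phi(r)=2r^2+2r^3-5r^4+2r^5$. On $(0,1/2)$ we have

$$\phi(r)-r=r(r-1)(2r-1)(r^2-r-1)<0.$$

Let $\omega(r)=\ln((1-r)/r)$. The ratio $\omega(\phi(r))/\omega(r)$ is continuous and exceeds 1 on $(0,1/2)$. Its limits at the two ends are $2$ and $13/8$. So it is at least some constant $\beta>1$.

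Start from one edge and replace every edge by a bridge $i$ times, where $i$ is least with $\beta^i\ge3\sigma$. The resulting network has $s=5^i=(2\sigma)^{O(1)}$ edges.

For $y\ge1$, an edge costs more than $y$ with probability $r=y^{-1/\sigma}/2$, and $\omega(r)\ge(\ln y)/\sigma$. The bottleneck distance between the poles therefore exceeds $y$ with probability at most $y^{-3}$. It exceeds 1 with probability $1/2$. So the shortest-path length $X$ between the poles satisfies $\mathbb E\,X\ge1/2$ and $\mathbb E\,X^2\le3s^2$.

Replace each edge of $I$ by a *chain* of $\lceil12s^2/\delta^2\rceil$ such networks in series. The length of a chain has some mean $\mu$ and standard deviation at most $\delta\mu$. A cell consists of four chains. Choose $C$ so that a cell has at most $\min\{1,\delta\}(2\sigma)^C$ edges.

Call a chain *hit* if one of its optional vertices is added to $F$. By Markov's inequality, with probability at least $4/5$ both of the following hold:

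- at most $40\delta\nu$ chains are hit;
- the absolute deviations of the chain lengths from $\mu$ sum to at most $40\delta\nu\mu$.

Extend a smallest tree of $I$ by at most $40\delta\nu$ edges, so that it contains the poles of all hit chains. Realize its edges by shortest paths. Add the part of the optimal tree $R$ that lies in hit chains. The result is connected and contains $F$.

By the optimality of $R$, the chains that $R$ crosses and that are not hit have total length at most that of the extended tree. So they number at most $\mathrm{OPT}+120\delta\nu$. In all, $R$ crosses at most $\mathrm{OPT}+160\delta\nu$ chains. These contain a Steiner tree of $I$. Its optional nodes form a cover of size at most $\tau+160\delta\nu\le(1+\varepsilon)\tau$. ∎

For some $\varepsilon>0$, finding such a cover in cubic graphs is NP-hard [1]. A quasi-polynomial exact algorithm for these perturbed instances would therefore give randomized quasi-polynomial algorithms for NP, in the same model of computation.

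In summary, the amount of noise at which the problem passes from NP-hard to solvable by reduction tests is $k^{\Theta(1)}$ for cells of size $k$. For a random fraction $q\le1/\log n$ of fixed vertices, it is $(1/q)^{\Theta(1)}$. The upper and lower exponents do not match. The noise required is also much larger than the spread of costs in the usual benchmarks, so no claim about those benchmarks is made. We have not determined whether polynomial time is possible when $\sigma$ is constant or polylogarithmic.

## References

[1] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs", *Theoretical Computer Science* 237, 123–134, 2000.

[2] M. Bayati, C. Borgs, A. Braunstein, J. Chayes, A. Ramezanpour and R. Zecchina, "Statistical mechanics of Steiner trees", *Physical Review Letters* 101, 037208, 2008.

[3] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing* 35, 855–881, 2006.

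[4] M. Bern and P. Plassmann, "The Steiner problem with edge lengths 1 and 2", *Information Processing Letters* 32, 171–176, 1989.

[5] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer, 1981.

[6] C. Duin and A. Volgenant, "Reduction tests for the Steiner problem in graphs", *Networks* 19, 549–567, 1989.

[7] D. Eppstein, "Offline algorithms for dynamic minimum spanning tree problems", *Journal of Algorithms* 17, 237–250, 1994.

[8] D. Gamarnik, D. Goldberg and T. Weber, "Correlation decay in random decision networks", *Mathematics of Operations Research* 39, 229–261, 2014.

[9] M. Hajiaghayi and D. Mittal, "Weighted Steiner tree in subexponential time", arXiv:2612.02338, 2026.

[10] E. Moore and C. Shannon, "Reliable circuits using less reliable relays", *Journal of the Franklin Institute* 262, 191–208, 1956.

[11] C. Newman and D. Stein, "Spin-glass model with dimension-dependent ground state multiplicity", *Physical Review Letters* 72, 2286–2289, 1994.

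[12] D. Rehfeldt and T. Koch, "Implications, conflicts, and reductions for Steiner trees", *Mathematical Programming* 197, 903–966, 2023.

[13] D. Reichman and I. Shinkar, "On percolation and NP-hardness", arXiv:1508.02071, 2015.

[14] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time", *Journal of the ACM* 51, 385–463, 2004.

[15] E. Uchoa, "Reduction tests for the prize-collecting Steiner problem", *Operations Research Letters* 34, 437–444, 2006.

[16] E. Uchoa, M. Poggi de Aragão and C.C. Ribeiro, "Preprocessing Steiner problems from VLSI layout", *Networks* 40, 38–50, 2002.

[17] D. Weitz, "Counting independent sets up to the tree threshold", Proceedings of the 38th ACM Symposium on Theory of Computing, 140–149, 2006.
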